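# Causal Tensor Completion from One Exposure per Unit: A Sharp Threshold for Identification under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of chemical mixtures record many health outcomes but observe each unit under a single exposure combination. Tensor methods for this design control unmeasured confounding by assuming that it is spatially smooth. We show that, above an explicit threshold, low rank in the exposure mode suffices. Consider $L$ exposure levels, exposure rank $q$, outcome rank $r_3$ and $r$ unmeasured confounders, and put $\kappa=(L-q)/(L-1)$. For a known factorial or general-position exposure structure, every unit's counterfactual means are identified for almost every Tucker core if $r_3\kappa\ge r$, and for no core otherwise. The confounders and the assignment mechanism are arbitrary, apart from a spanning condition. A partition formula gives $\kappa$ for any other structure. When the structure is unknown and there are at least $L$ covariates, we locate the threshold to within one outcome. Under positivity, the same ratio governs generic nonlinear response surfaces. In the Tucker model, a three-step estimator gives $\sqrt N$ inference for average effects with a fixed number of outcomes and no spatial or propensity model.

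## 1 Introduction

Drinking water often contains several per- and polyfluoroalkyl substances (PFAS), each suspected of affecting several diseases. Zhou, Reich and Yang (2026) arrange the potential outcomes of such a study in a unit × exposure × outcome tensor of low Tucker rank. They approximate unmeasured confounders by graph-Laplacian eigenvectors and complete the tensor by inverse probability weighting. They note that this may fail for confounders that vary below the resolution of the map or have no spatial pattern.

We ask what the tensor structure identifies by itself. The observation pattern is unfavorable. No unit appears under two exposures, so the observed part of the unit-mode unfolding is block diagonal, and low-rank matrix completion cannot connect the blocks. Any connection must come from the exposure mode.

Spatial methods typically assume that confounding vanishes at fine scales (Gilbert et al., 2021; Guan et al., 2023; Prim et al., 2025) or has a parametric covariance (Tang et al., 2026). For one outcome on a fixed lattice with unknown residual spectrum, even the fine-scale assumption does not identify the effect (Huang, 2026). Methods based on several outcomes require negative controls (Miao et al., 2018), sparse effects or an ordering of confounder values shared by all exposures (Zhou et al., 2024), or give only bounds (Kang et al., 2023). Koch and Imai (2026) identify joint laws of discrete potential outcomes from support restrictions.

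The closest completion results rely on overlap between slices. Abadie et al. (2024) use treatment variation within a unit, and Sofi and De Lathauwer (2025) use slices that share rows. Synthetic interventions (Agarwal et al., 2020) require all units to be measured under a common intervention. Those authors ask whether structure in the intervention mode can weaken their data requirements. We show that Tucker structure can remove the common measurement altogether.

Our contribution has three parts. First, we find when one slice per unit determines the whole tensor (Theorems 1 and 2). Second, we show that the threshold does not depend on linearity (Theorem 3). Third, we obtain $\sqrt N$ inference with a fixed number $O$ of outcomes (Theorem 4). In contrast, the completion bound of Zhou, Reich and Yang contains a term of order $\log(N+L+O)/O$ as well as spatial approximation errors.

Section 2 illustrates the mechanism, Section 3 gives the model and estimator, and Section 4 states the results. Section 5 returns to the PFAS design and Section 6 discusses limitations. All proofs are in Supplement A.

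## 2 A Motivating Design

Take two binary exposures, three outcomes and one unmeasured confounder $s$. Under exposure $\ell\in\{00,10,01,11\}$, the mean outcome vector is $B_\ell+M_\ell s\in\mathbb R^3$. Suppose the exposures do not interact in any unit, so that
$$M_{00}-M_{10}-M_{01}+M_{11}=0,$$
and likewise for $B$. Suppose also that $M_{00},M_{10},M_{01}$ are linearly independent.

The means in group $\ell$ lie on a line, which reveals the direction of $M_\ell$. The displayed relation then fixes the relative scales of the four vectors. If $\bar s_\ell$ is the mean confounder in group $\ell$, the interaction contrast of the four observed group means is
$$M_{00}(\bar s_{00}-\bar s_{11})-M_{10}(\bar s_{10}-\bar s_{11})-M_{01}(\bar s_{01}-\bar s_{11}).$$
This vector determines all three imbalances. The apparent interaction therefore measures the confounding, however the exposures were assigned.

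## 3 Causal Tensor Model

### 3.1 Notation

An *array* is an $L\times O$ matrix $y$, with rows $y_\ell\in\mathbb R^O$ and the Frobenius inner product. For a subspace $W\subset\mathbb R^L$, let $W^O$ be the space of arrays whose columns lie in $W$. Linear maps on $\mathbb R^L$ act on arrays column by column. The pseudoinverse of a matrix $H$ is $H^+$.

### 3.2 Tensor Form of the Potential Outcomes

Unit $i\le N$ receives exposure $A_i\in\{1,\dots,L\}$, where $L\ge2$. The mean potential outcomes are
$$\mathcal Y^*=\mathcal G\times_1[Z,S]\times_2U_2\times_3U_3 .$$
The rows $z_i\in\mathbb R^p$ of $Z$ are measured and have first entry 1. The rows $s_i\in\mathbb R^r$ of $S$ are unmeasured. The matrices $U_2\in\mathbb R^{L\times q}$ and $U_3\in\mathbb R^{O\times r_3}$ have full column rank, no row of $U_2$ is zero, and $1\le r\le r_3$.

Let $V=\operatorname{col}(U_2)$. The array of unit $i$ is
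$$y_i=Bz_i+Ms_i=\sum_{a\le p}z_{ia}b_a+\sum_{a\le r}s_{ia}m_a,\qquad b_a,m_a\in V^O .$$
Its row $\ell$ is $y_{i\ell}=B_\ell z_i+M_\ell s_i$, with $B_\ell\in\mathbb R^{O\times p}$ and $M_\ell\in\mathbb R^{O\times r}$. The parametrization $Z\eta_Z+S\eta_S$ of Zhou, Reich and Yang is a special case, obtained by absorbing $\eta_Z$ and $\eta_S$ into the core.

Bounding the order of interactions among the exposures makes $V$ known. In the general Tucker model only its dimension $q$ is known. The average treatment effects (ATEs) are
$$\theta_{\ell o}=N^{-1}\sum_i(\mathcal Y^*_{i\ell o}-\mathcal Y^*_{iLo}).$$

### 3.3 Causal Assumptions

**Assumption 1 (Consistency and latent ignorability).** We observe $Y_i=y_{iA_i}+\varepsilon_i$. Given $(Z,S,A)$, the entries $\varepsilon_{io}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance $\sigma^2$.

We condition on $(Z,S,A)$ throughout. The confounders may have any spatial dependence or none. Exposure may even be a deterministic function of them.

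**Assumption 2 (Spanning).** Each $M_\ell$ has rank $r$. Within each exposure group, the vectors $(z_i,s_i)$ span $\mathbb R^{p+r}$.

This replaces positivity. The confounder values of different groups need not overlap.

A *competitor* is a triple $(B',M',S')$ of the same dimensions that gives the same observed slices $y_{iA_i}$. Its arrays $b'_a,m'_a$ must lie in $W^O$, where $W=V$ if $V$ is known and $W$ is any $q$-dimensional subspace otherwise. The tensor is *identified* if every competitor has the same $\mathcal Y^*$.

"Almost every core" refers to Lebesgue measure on $\mathcal G$ with $U_2,U_3$ fixed. The exceptional sets below do not depend on $(Z,S,A)$.

### 3.4 Estimation in Three Steps

**Step 1: Within-group subspaces.** In each group $\ell$, regress $Y_i$ on $z_i$. Let $\hat c_a$ be the array whose row $\ell$ contains the coefficients of covariate $a$. Let $\hat Q_\ell$ project onto the orthogonal complement of the top $r$ eigenvectors of the residual covariance. Write $\hat Qy=(\hat Q_\ell y_\ell)_\ell$.

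**Step 2: Alignment.** Minimize
$$\sum_{a\le r}\|\hat Qm'_a\|^2+\sum_{a\le p}\|\hat Q(b'_a-\hat c_a)\|^2 \tag{1}$$
over $q$-dimensional $W$, orthonormal $m'_1,\dots,m'_r\in W^O$, and $b'_a\in W^O$ orthogonal to all the $m'_j$ with $\sum_a\|b'_a\|^2\le\rho$. Here $\rho$ is any constant exceeding $\sum_a\|b_a\|^2$. If $V$ is known, fix $W=V$. Call the minimizer $(\hat B,\hat M)$.

**Step 3: Completion.** Set
$$\hat y_i=\hat Bz_i+\hat M\hat M_{A_i}^+(Y_i-\hat B_{A_i}z_i),$$
and average contrasts of the $\hat y_i$ to obtain $\hat\theta_{\ell o}$.

## 4 Theoretical Properties

### 4.1 Structure of the Exposure Mode

For a set $C$ of levels, let $\operatorname{rk}(C)$ be the rank of the corresponding rows of $U_2$. For a partition $\mathcal P$ of the levels, define
$$\delta(\mathcal P)=\sum_{C\in\mathcal P}\operatorname{rk}(C)-q,\qquad \kappa=\min_{|\mathcal P|\ge2}\frac{\delta(\mathcal P)}{|\mathcal P|-1}.$$
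Thus $\delta(\mathcal P)$ counts the linear relations that tie different blocks together. Splitting off one level shows that $\kappa\le1$. The same minimum appears in information theory as multivariate mutual information (Chan et al., 2015).

**Proposition 1.** We have $\kappa=(L-q)/(L-1)$ in both of the following cases.

(a) Any $q$ rows of $U_2$ are linearly independent, as holds for almost every $U_2$.

(b) There are $K$ binary exposures, $L=2^K$, and $V$ contains exactly the interactions of order at most $t$, so that $q=\sum_{j\le t}\binom Kj$.

### 4.2 Identification Thresholds

Let $F_\ell=\operatorname{col}(M_\ell)$, and let $F$ be the space of arrays with $y_\ell\in F_\ell$ for all $\ell$. The observed slices determine $F$.

**Theorem 1 (Known exposure subspace).** Let Assumptions 1 and 2 hold, with $V$ known.

(a) The tensor is identified if and only if
$$\dim(F\cap V^O)=r. \tag{R}$$

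(b) For every core,
$$\dim(F\cap V^O)\ \ge\ \max_{\mathcal P}\{r|\mathcal P|-r_3\,\delta(\mathcal P)\},$$
with equality for almost every core. Hence the tensor is identified for almost every core if $r_3\kappa\ge r$, and for no core if $r_3\kappa<r$.

(c) If $r_3\kappa<r$, then for almost every core the identified set of the ATE vector contains a line.

Condition (R) involves only observable subspaces and places no restriction on $B$.

The dimension formula in (b) is an instance of Lovász's (1977) formula for generic sections of a family of subspaces, in the higher-codimension form of Raz and Wigderson (2019). We include a short direct proof because Theorem 3 needs a by-product of it. For $r=1$ and generic $V$, it recovers the bound of Li et al. (2016) for blind gain calibration.

**Theorem 2 (Unknown exposure subspace).** Let Assumptions 1 and 2 hold, with only $q$ known.

(a) If $r_3\kappa\le r$, the tensor is identified for no core.

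(b) If $\kappa>0$ and $r_3\ge\lceil r/\kappa\rceil+\lceil L/p\rceil$, the tensor is identified for almost every core.

When $p\ge L$, the necessary and sufficient values of $r_3$ differ by at most one. They coincide if $r/\kappa$ is an integer.

Part (b) uses the fact that the covariates have loadings of their own. If every $b_a$ lies in the span of the $m_j$, rescaling the rows of $U_2$ produces a competitor.

### 4.3 Nonlinear Response Surfaces

We now drop linearity in the confounder and suppress covariates. Let $S$ have a non-atomic law $\mu$ on a compact set $\mathcal S\subset\mathbb R^D$ of upper box-counting dimension at most $r$. The mean array is $f(S)$, where $f:\mathcal S\to V^O$ is Lipschitz. Assume that $P(A=\ell\mid S)>0$ almost surely for each $\ell$, and that
$$Y\mid(A,S)\sim N(f_A(S),\Sigma_A)$$
with unknown covariance matrices $\Sigma_\ell$.

Call a law of $(A',y',Y')$ *admissible* if:

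- $y'$ is a bounded random array in $W^O$, for some fixed $q$-dimensional $W$;
- $P(A'=\ell\mid y')>0$ almost surely for each $\ell$;
- $Y'\mid(A',y')\sim N(y'_{A'},\Sigma'_{A'})$ for some matrices $\Sigma'_\ell$.

An admissible law need have no smoothness and no low-dimensional confounder.

**Theorem 3 (Nonparametric threshold).** Let $f=f_0+h$, where $f_0:\mathcal S\to V^O$ is Lipschitz and $h$ is a polynomial map into $V^O$ of degree at most $d$.

(a) Suppose $O\kappa>r$ and $d\ge nL$, where $n=\lfloor q(L-q)/(O\kappa-r)\rfloor+1$. For Lebesgue-almost every $h$, the following holds for all assignment mechanisms and noise covariances as above. Every admissible law with $(A',Y')\overset d=(A,Y)$ has
$$(A',y')\overset d=(A,f(S)).$$
Moreover, $f(S)$ is almost surely a function of $(A,f_A(S))$.

(b) Suppose $O\kappa<r\le O$ and $d\ge1$. Let $\mathcal S=[0,1]^r$ and $f_0\in C^1$, and let the density of $\mu$ and the propensities be bounded away from zero. For almost every $h$, some admissible law with $W=V$ has $(A',Y')\overset d=(A,Y)$ but different population ATEs.

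Part (a) identifies the joint law of all counterfactual means, with $V$ unknown. Genericity through polynomial perturbations, and the covering argument in the proof, follow Sauer et al. (1991). Discarding a null set of units to lower the required dimension follows Barański et al. (2020).

### 4.4 Average Treatment Effect

We return to the Tucker model.

**Assumption 3 (Stable design).** The matrices $B,M,U_2$ and the dimensions $L,O$ are fixed. The vectors $u_i=(z_i,s_i)$ are uniformly bounded, and each $N^{-1}\sum_{A_i=\ell}u_iu_i^\top$ has a positive definite limit.

Put $w_i=(z_i,Y_i)$ and $\hat\Gamma_\ell=N^{-1}\sum_{A_i=\ell}w_iw_i^\top$. Each estimate $\hat\theta_{\ell o}$ is a function $g(\hat\Gamma)$ of these matrices. Let $\nabla_\ell g$ be its gradient in $\hat\Gamma_\ell$, and let $\hat v$ be the sample variance of $w_i^\top\nabla_{A_i}g(\hat\Gamma)\,w_i$.

**Theorem 4 (Inference).** Let Assumptions 1–3 hold. Suppose that $V$ is known and (R) holds, or that the conditions of Theorem 2(b) hold and the core lies outside the null set constructed in its proof. Then, for some $v<\infty$,
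$$\sqrt N(\hat\theta_{\ell o}-\theta_{\ell o})\Rightarrow N(0,v),\qquad \hat v\ge v+o_P(1),$$
and
$$N^{-1}\sum_i\|\hat y_i-y_i-MM_{A_i}^+\varepsilon_i\|^2=O_P(N^{-1}).$$

If $v>0$, the interval $\hat\theta_{\ell o}\pm z_{\alpha/2}\sqrt{\hat v/N}$ therefore has asymptotic coverage at least $1-\alpha$. The last display says that the completed tensor matches, to order $N^{-1/2}$, the unbiased least-squares oracle that knows $B$ and $M$.

## 5 Implications for the PFAS Design

The table gives the smallest outcome rank that generically identifies the tensor.

| Exposure structure | $\kappa$ | $V$ known | $V$ unknown, $p\ge L$ |
|---|---|---|---|
| Two binary exposures, additive | $1/3$ | $3r$ | $3r+1$ |
| Three doses, linear response | $1/2$ | $2r$ | $2r+1$ |
| Three binary exposures, additive | $4/7$ | $\lceil7r/4\rceil$ | at most $\lceil7r/4\rceil+1$ |
| Four levels, generic rank 2 | $2/3$ | $\lceil3r/2\rceil$ | at most $\lceil3r/2\rceil+1$ |

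The PFAS study has $L=4$, thirteen outcomes and more than four covariates. If the outcome mode had full rank, it could generically accommodate four arbitrary confounders when $q=3$, and eight when $q=2$.

The threshold involves $r_3$ rather than $O$. With $q=3$ and $r_3\le5$, the outcome ranks searched in that study, the tensor structure alone accommodates at most one confounder. These are statements about the design; we have not reanalyzed the data.

## 6 Discussion

Low rank across exposures is an identifying restriction, and its strength is measured by $\kappa$. Above the threshold, spatial smoothness is unnecessary. Below it, Theorem 1(b) counts the directions that spatial or other information must resolve.

The results have several limitations. First, the exposure restriction must hold for each unit, and a saturated model has $\kappa=0$. Second, the confounders must modify the effects. If all the $M_\ell$ are equal and $q>1$, then (R) fails, and precision can be poor near such cores. Third, Step 1 uses uncorrelated errors of equal variance.

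Three questions remain open: the gap in Theorem 2, the boundary case $O\kappa=r$ in Theorem 3, and estimation rates in the nonlinear model.

## Supplement A: Proofs

### A.1 What the groups reveal

**Lemma 1.** Every competitor satisfies $\operatorname{col}(M'_\ell)=F_\ell$ and $b'_a-b_a\in F$.

*Proof.* Stacking the units of group $\ell$ gives
$$Z^{(\ell)}B_\ell^\top+S^{(\ell)}M_\ell^\top=Z^{(\ell)}B_\ell'^\top+S'^{(\ell)}M_\ell'^\top .$$
Project out the columns of $Z^{(\ell)}$. By Assumption 2, the left side then has row space $F_\ell$, of dimension $r$. Hence $\operatorname{col}(M'_\ell)=F_\ell$.

Next multiply the original identity on the right by the projector $Q_\ell$ onto $F_\ell^\perp$. Since $Z^{(\ell)}$ has full column rank, $Q_\ell(B'_\ell-B_\ell)=0$. ∎

In particular, all rows of a competitor's arrays lie in $\operatorname{col}(U_3)$. In A.3 and A.4 we may therefore take $O=r_3$. "Almost every core" then means almost every $(B,M)\in(V^O)^{p+r}$.

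Let $V_{\mathcal P}$ be the span of the restrictions of vectors in $V$ to blocks of $\mathcal P$, extended by zero. It contains $V$ and has dimension $q+\delta(\mathcal P)$.

### A.2 Proof of Proposition 1

Put $\lambda=(q-1)/(L-1)$. It suffices to show that
$$\operatorname{rk}(C)\ge1+\lambda(|C|-1)\quad\text{for every nonempty }C. \tag{2}$$
Indeed, summing (2) over blocks gives $\delta(\mathcal P)\ge(1-\lambda)(|\mathcal P|-1)$, with equality for the partition into singletons.

In case (a), $\operatorname{rk}(C)=\min(|C|,q)$, which implies (2).

In case (b), take $U_2$ to be the 0–1 matrix of monomials of degree at most $t$. It has rank $q$ over $\mathbb F_2$, and reduction modulo 2 cannot increase the rank of a set of rows. So it suffices to prove (2) over $\mathbb F_2$.

Invertible affine maps of $\mathbb F_2^K$ preserve degree and act doubly transitively on the levels. Fix $\ell_0\in C$ and a row basis containing $\ell_0$. Apply a uniformly random invertible affine map that fixes $\ell_0$. The result is a basis containing each other level with probability $\lambda$. The expected size of its intersection with $C$ is the right side of (2), and this cannot exceed the rank of $C$. ∎

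### A.3 Proof of Theorem 1

For $x=(x_\ell)\in(\mathbb R^r)^L$, write $M\bullet x=(M_\ell x_\ell)_\ell$, and let
$$\mathcal K=\{x:M\bullet x\in V^O\}.$$
The map $x\mapsto M\bullet x$ is an isomorphism from $\mathcal K$ onto $F\cap V^O$. Constant tuples belong to $\mathcal K$, so (R) says that there are no others.

*(a)* Assume (R). By Lemma 1, any competitor has $y'_i-y_i\in F\cap V^O$. Thus $y'_i-y_i=Mu$ for some $u\in\mathbb R^r$. Row $A_i$ of this difference vanishes, so $u=0$.

Conversely, let $x\in\mathcal K$ be nonconstant. For $t\in\mathbb R$, replace $b_1$ by $b_1+tM\bullet x$ and $s_i$ by $s_i-tx_{A_i}$. Then
$$y'_{i\ell}-y_{i\ell}=tM_\ell(x_\ell-x_{A_i}). \tag{3}$$
This vanishes on the observed slices but, for $t\neq0$, not on all slices.

*(b)* Let $X_{\mathcal P}$ be the space of tuples that are constant on blocks of $\mathcal P$. Define
$$R_{\mathcal P}(M):X_{\mathcal P}\to V_{\mathcal P}^O/V^O,\qquad x\mapsto M\bullet x\bmod V^O .$$
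The two spaces have dimensions $r|\mathcal P|$ and $O\delta(\mathcal P)$, and the kernel lies in $\mathcal K$. This proves the inequality.

Outside a proper algebraic set of $M$, every $R_{\mathcal P}(M)$ has its largest possible rank. Fix such an $M$. Choose $\mathcal P$ so that $\ell$ and $\ell'$ share a block exactly when $x_\ell=x_{\ell'}$ for all $x\in\mathcal K$. Then $\ker R_{\mathcal P}(M)=\mathcal K$. We claim that
$$R_{\mathcal P}(M)\text{ is onto}. \tag{4}$$
This gives $\dim\mathcal K=r|\mathcal P|-O\delta(\mathcal P)$, which proves equality in (b).

To prove (4), let
$$\Omega=(V^O+M\bullet X_{\mathcal P})^\perp=\Big\{\omega\in(V^\perp)^O:\ \sum_{\ell\in C}M_\ell^\top\omega_\ell=0\text{ for all }C\in\mathcal P\Big\}.$$
For any $\dot M\in(V^O)^r$ and $x\in\mathcal K$, the vector $R_{\mathcal P}(\dot M)x$ lies in the image of $R_{\mathcal P}(M)$. Otherwise $R_{\mathcal P}(M+t\dot M)$ would have larger rank for small $t\ne0$. Hence $\langle\omega,\dot M\bullet x\rangle=0$ for all $\omega\in\Omega$.

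Take $\dot M$ with an arbitrary element of $V^O$ in position $a$ and zeros elsewhere. We obtain $(x_{\ell a}\omega_\ell)_\ell\in(V^\perp)^O$. Since $x_{\ell a}$ is constant on blocks, this array lies in $\Omega$.

So $\Omega$ is closed under multiplication by the functions $\ell\mapsto x_{\ell a}$ for $x\in\mathcal K$, and hence by polynomials in them. These functions separate the blocks, so the polynomials include every block indicator. The restriction of any $\omega\in\Omega$ to a block is therefore orthogonal to $V^O$. Equivalently, $\Omega\perp V_{\mathcal P}^O$, which is (4).

Finally, the one-block partition contributes $r$ to the maximum. No other partition exceeds this exactly when $O\kappa\ge r$.

*(c)* Let $\pi_\ell>0$ be the group proportions. Choose a nonconstant $x\in\mathcal K$, centered so that $\sum_\ell\pi_\ell x_\ell=0$. By (3), the ATEs at level $\ell$ change by $t(M_\ell x_\ell-M_Lx_L)$.

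If all these changes vanish, the rows of $M\bullet x\in V^O$ are equal and nonzero, so $\mathbf 1\in V$. In that case we may take all the $M_\ell$ equal to one injective matrix. For this choice, the system
$$M_\ell x_\ell=M_Lx_L\ \text{ for all }\ell,\qquad\sum_\ell\pi_\ell x_\ell=0$$
has only the zero solution. A nonzero minor is a nonzero polynomial in $M$, so the same holds for almost every $M$. There are countably many rational vectors $\pi$, so one null set serves for all of them. ∎

### A.4 Proof of Theorem 2

*(a)* By Theorem 1, we may assume that (R) holds and $O\kappa=r$. For a partition $\mathcal P$ attaining $\kappa$, the map $R_{\mathcal P}(M)$ has rank $r(|\mathcal P|-1)=O\delta(\mathcal P)$. It is therefore onto, and $V_{\mathcal P}^O\subset V^O+F$.

Let $T=\operatorname{diag}(t_\ell)$ be positive, constant on blocks, and not a multiple of the identity. Since $T^{-1}b_a\in V_{\mathcal P}^O$ and $TF=F$, there is $b'_a\in(TV)^O$ with $b_a-b'_a\in F$. Write $B'_\ell=B_\ell-M_\ell H_\ell$, and set
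$$M'_\ell=t_\ell M_\ell,\qquad s'_i=(s_i+H_{A_i}z_i)/t_{A_i}.$$
This is a competitor with $W=TV$. For a unit in group $\ell'$,
$$y'_{i\ell}-y_{i\ell}=M_\ell\{(t_\ell/t_{\ell'}-1)s_i+(t_\ell H_{\ell'}/t_{\ell'}-H_\ell)z_i\}.$$
If $t_\ell\ne t_{\ell'}$, Assumption 2 prevents this from vanishing throughout the group.

*(b)* Put $k=\lceil L/p\rceil$, so that $(O-k)\kappa\ge r$. For almost every $M$, the first $O-k$ outcomes have injective loadings and satisfy (R). The same then holds for all $O$ outcomes. Fix such an $M$. We show that almost every $B$ has two properties:

- **(U1)** The only $q$-dimensional $W$ with $\dim(F\cap W^O)\ge r$ and all $b_a\in W^O+F$ is $W=V$.
- **(U2)** The only linear map $\Delta:V\to V^\perp$ with all $\Delta b_a\in V^O+F$ is $\Delta=0$.

By Lemma 1, (U1) forces every competitor to have $W=V$. Theorem 1(a) then gives identification. Property (U2) is needed only for Theorem 4.

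Let $\Omega(W)=(W^O+F)^\perp$. For $\dim W=q$,
$$\dim\Omega(W)=(L-q)O-Lr+\dim(F\cap W^O). \tag{5}$$
Thus $\Omega(V)$ has dimension $e=(L-q)O-(L-1)r$.

Restrict the elements of $\Omega(V)$ to their last $k$ columns. The kernel of this restriction is the analogous space for the first $O-k$ outcomes. By (5), it has dimension $e-(L-q)k$. Hence
$$\text{the restriction maps }\Omega(V)\text{ onto }(V^\perp)^k. \tag{6}$$

Now take $W\ne V$ with $\dim(F\cap W^O)\ge r$, and put $j=\dim(V+W)-q\ge1$. By (5), $\dim\Omega(W)\ge e$. Elements of $\Omega(V)\cap\Omega(W)$ have columns in $(V+W)^\perp$, which has dimension $L-q-j$. Adding the dimensions of the kernel and image of the restriction gives
$$\dim\{\Omega(V)\cap\Omega(W)\}\le e-(L-q)k+(L-q-j)k=e-jk .$$

The requirement $b_a\in W^O+F$ means $b_a\perp\Omega(W)$. The elements of $\Omega(W)$ that vanish on all of $V^O$ form exactly $\Omega(V)\cap\Omega(W)$. So this requirement imposes at least $jk$ independent linear conditions on $b_a\in V^O$. The compatible $B$ thus form a subspace of codimension at least $pjk\ge jL$.

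The subspaces $W$ with a given $j$ form a set of dimension $j(q-j)+j(L-q)=j(L-j)$, which is less than $jL$. We use two standard facts (Bochnak et al., 1998). A semialgebraic family with base dimension at most $\alpha$ and fiber dimensions at most $\beta$ has dimension at most $\alpha+\beta$, and projection does not increase dimension. It follows that the union of the compatible subspaces has positive codimension. This proves (U1).

For (U2), let $\Delta$ have rank $j\ge1$. The requirement is $b_a\perp\Delta^\top\Omega(V)$, and by (6) this subspace of $V^O$ has dimension at least $jk$. Maps of rank $j$ form a set of dimension $j(L-j)$, so the same count applies.

The exceptional set of $(B,M)$ is semialgebraic, and Fubini's theorem shows that it is null. ∎

### A.5 Proof of Theorem 3

*(a) Removing the noise.* Within group $\ell$, boundedness of the signal gives
$$\log E(e^{tu^\top Y}\mid A=\ell)=t^2u^\top\Sigma_\ell u/2+O(|t|)\quad\text{as }|t|\to\infty .$$
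The observed law therefore determines $\Sigma_\ell$. Dividing moment generating functions then determines the law of the signal. Any admissible law matching the data consequently has
$$(A',y'_{A'})\overset d=(A,f_A(S)). \tag{7}$$

*The exceptional set.* Call $(s^1,\dots,s^n)\in\mathcal S^n$ *bad for $h$* if there are a $q$-dimensional $W$ and tuples $t^1,\dots,t^n\in\mathcal S^L$ such that:

1. $t^j_1=s^j$ for every $j$, and different tuples have no point in common;
2. $(f_\ell(t^j_\ell))_\ell\in W^O$ for every $j$;
3. either $W\ne V$, or none of the tuples is constant.

Fix $(s^1,\dots,s^n)$. We show that it is bad only for a null set of $h$. There are finitely many ways to choose the partitions $\mathcal P_j$ that record equalities within the tuples, so fix one. The remaining parameter $\xi$ consists of $W$ and $|\mathcal P_j|-1$ points for each $j$. It ranges over a set of upper box dimension at most
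$$d_0=q(L-q)+r\sum_j(|\mathcal P_j|-1).$$

Condition 2 says that the projections of the $n$ arrays onto $(W^\perp)^O$ vanish. These projections are affine in $h$ and, for bounded $h$, Lipschitz in $\xi$. Polynomials of degree at most $d$ interpolate arbitrary values at $nL$ distinct points. So as $h$ varies, the $n$ arrays range over all of $\prod_jV_{\mathcal P_j}^O$. The linear part of the system therefore has rank
$$O\sum_j\{\dim V_{\mathcal P_j}-\dim(V_{\mathcal P_j}\cap W)\}\ \ge\ c:=O\sum_j\max\{\delta(\mathcal P_j),1\}.$$
Here we used $\delta(\mathcal P_j)\ge1$ for a nontrivial partition, which holds because $\kappa>0$. For the one-block partition we used $W\ne V$, from condition 3.

By the definition of $\kappa$, and because $\kappa\le1$,
$$O\max\{\delta(\mathcal P_j),1\}\ge r(|\mathcal P_j|-1)+(O\kappa-r).$$
The choice of $n$ now gives $c>d_0$.

Restrict to $\|h\|\le R$ and to those $\xi$ at which the $c$-th singular value of the linear part is at least $1/R$. Choose $d_1\in(d_0,c)$. Cover these $\xi$ by at most a constant times $\epsilon^{-d_1}$ balls of radius $\epsilon$, centered among them. If condition 2 holds somewhere in a ball, the residual at its center is at most a constant times $\epsilon$. This confines $h$ to a set of volume at most a constant times $\epsilon^c$. Letting $\epsilon\to0$ and then $R\to\infty$ proves the claim.

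The bad pairs $(h,(s^j))$ form a projection of a $\sigma$-compact set, and hence a Borel set. By Fubini's theorem, for almost every $h$ the bad points form a $\mu^{\otimes n}$-null set. Fix such an $h$.

*Uniqueness.* Let $K_\ell(y,\cdot)$ be the conditional law of $S$ given $f_\ell(S)=y$. Take an admissible law satisfying (7). By positivity, the law of $y'_\ell$ is equivalent to its conditional law given $A'=\ell$. By (7), it is therefore absolutely continuous with respect to the law of $f_\ell(S)$.

Given $y'$, draw $t_\ell\sim K_\ell(y'_\ell,\cdot)$ independently over $\ell$. Then $f_\ell(t_\ell)=y'_\ell$ almost surely, and the law of each $t_\ell$ is absolutely continuous with respect to $\mu$.

Take $n$ independent copies of the tuple $t$. Since $\mu$ is non-atomic, they almost surely share no point. Their first coordinates almost surely form a point that is not bad. Conditions 1 and 2 hold, so condition 3 must fail almost surely. Thus $W=V$. Also $t$ is almost surely constant, since otherwise all $n$ copies would be nonconstant with positive probability.

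The $t_\ell$ are conditionally independent and equal. Hence $K_\ell(y'_\ell,\cdot)$ is almost surely a point mass, located at its mean $\tau_\ell(y'_\ell)$. It follows that
$$y'=f\big(\tau_{A'}(y'_{A'})\big)\quad\text{almost surely}.$$
The maps $\tau_\ell$ do not depend on the admissible law, and the true law is admissible. Together with (7), this proves both conclusions of (a).

*(b)* Let $s_0$ be the center of the cube. For almost every $h$, the derivative $M=Df(s_0)$ has injective $M_\ell$ and avoids the null sets of A.3. Let $\mathcal P$ be the partition in (4).

On block-constant tuples, consider the map
$$t\mapsto(f_\ell(t_\ell))_\ell\bmod V^O\ \in\ V_{\mathcal P}^O/V^O .$$
By (4), it is a submersion at $t_0=(s_0,\dots,s_0)$. Near $t_0$, its zero set is therefore a $C^1$ manifold $\mathcal M$ with tangent space $\mathcal K$ at $t_0$. Since $\mathcal K$ contains the constant tuples, each projection $t\mapsto t_\ell$ is a submersion on $\mathcal M$ near $t_0$.

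By the proof of Theorem 1(c) with equal weights, there is $x\in\mathcal K$ with $\sum_\ell x_\ell=0$ for which the vectors $M_\ell x_\ell$ are not all equal. Choose $t^*=t_0+\epsilon x+o(\epsilon)\in\mathcal M$. Let $\gamma$ be a multiple of surface measure on a ball of radius $o(\epsilon)$ in $\mathcal M$ around $t^*$. Its marginals $\gamma_\ell$ have bounded densities. We may thus scale $\gamma$ so that $\gamma_\ell\le\nu_\ell/2$ for all $\ell$, where $\nu_\ell=P(A=\ell,S\in\cdot\,)$.

Write $\operatorname{diag}(\nu)$ for the image of $\nu$ under $s\mapsto(s,\dots,s)$, and define
$$P(A'=\ell,\ t\in\cdot\,)=\gamma+\operatorname{diag}(\nu_\ell-\gamma_\ell),\qquad y'=(f_\ell(t_\ell))_\ell\in V^O .$$
These $L$ measures are mutually equivalent, so positivity holds. The $\ell$-th marginal of the $\ell$-th measure is $\nu_\ell$. With the original noise, the observed law is therefore unchanged. However,
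$$Ey'_\ell-Ef_\ell(S)=\sum_{\ell'}\int\{f_\ell(t_\ell)-f_\ell(t_{\ell'})\}\,d\gamma=L\,\gamma(\mathcal M)\,\epsilon\,\{M_\ell x_\ell+o(1)\}.$$
For small $\epsilon$, some ATE differs. ∎

### A.6 Proof of Theorem 4

Let $\Gamma_N=E\hat\Gamma$. It converges to a limit $\Gamma$ by Assumption 3.

*Step 1.* Evaluate this step at $\Gamma_N$ for large $N$, or at $\Gamma$. The regression arrays satisfy $c_a-b_a\in F$. The residual covariance in group $\ell$ is $M_\ell\Xi_\ell M_\ell^\top+\sigma^2I$, where $\Xi_\ell$ is the positive definite residual covariance of $s_i$ given $z_i$. So Step 1 returns the projector $Q$ onto $F^\perp$. The eigenvalue gap makes its output smooth near $\Gamma$.

*Step 2.* Criterion (1) depends on the $m'_a$ only through their span $E'$. At the population values, it vanishes exactly when $E'\subset F$ and $b'_a-b_a\in F$ for all $a$. By (U1), or by assumption, this forces $W=V$. By (R), it then forces $E'=E_0:=\operatorname{span}(m_a)$ and $b'_a=b_a^0$, the projection of $b_a$ onto $E_0^\perp$. This unique zero is interior to the compact parameter set.

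We check that the Hessian at the zero is positive definite. Since (1) is a sum of squares, it suffices to show that the residuals have injective differential. Take a curve through the zero along which the residuals have derivative zero. Then $\dot m_a,\dot b_a\in F$.

Let $\Delta:V\to V^\perp$ be the velocity of $W$. A curve $y(t)\in W(t)^O$ satisfies $\dot y-\Delta y(0)\in V^O$. Hence $\Delta E_0\subset V^O+F$ and $\Delta b_a^0\in V^O+F$, which together give $\Delta b_a\in V^O+F$. Thus $\Delta=0$, by (U2) or because $W$ is fixed.

It follows that $\dot m_a,\dot b_a\in F\cap V^O=E_0$. So $E'$ has zero velocity, and the orthogonality constraint then gives $\dot b_a=0$. The differential is injective.

By compactness, minimizers for inputs near the population values lie near this zero. By the implicit function theorem, the minimizing $(W,E',B')$ is then unique and smooth in the inputs.

*Step 3.* This step applies to $w_i$ a linear map $\Lambda_{A_i}(\hat\Gamma)$. The map does not depend on the basis of $E'$ and is smooth near $\Gamma$. Since $b_a-b_a^0\in E_0$, direct substitution gives
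$$\Lambda_{A_i}(\Gamma_N)\,w_i=y_i+MM_{A_i}^+\varepsilon_i. \tag{8}$$
Independence and bounded fourth moments give $\hat\Gamma-\Gamma_N=O_P(N^{-1/2})$. Together with (8) and $N^{-1}\sum_i\|w_i\|^2=O_P(1)$, this proves the last display of the theorem.

*The ATE.* The first column of $\hat\Gamma_\ell$ is $N^{-1}\sum_{A_i=\ell}w_i$. Hence $g$ is smooth near $\Gamma$, and taking expectations in (8) gives $g(\Gamma_N)=\theta_{\ell o}$ exactly. With $\psi_i=w_i^\top\nabla_{A_i}g(\Gamma)w_i$, a Taylor expansion yields
$$\sqrt N(\hat\theta_{\ell o}-\theta_{\ell o})=N^{-1/2}\sum_i(\psi_i-E\psi_i)+o_P(1).$$

The $\psi_i$ are independent, with uniformly bounded moments of every order. Within each group, $\operatorname{Var}\psi_i$ is a fixed polynomial of degree at most two in $u_i$. By Assumption 3, $N^{-1}\sum_i\operatorname{Var}\psi_i$ therefore converges to some $v$. Lyapunov's theorem gives the normal limit when $v>0$, and Chebyshev's inequality gives it when $v=0$.

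Finally, continuity of $\nabla g$ and the law of large numbers give
$$\hat v=v+N^{-1}\sum_i\Big(E\psi_i-N^{-1}\sum_jE\psi_j\Big)^2+o_P(1)\ \ge\ v+o_P(1).\qquad∎$$
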